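\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Vf}{\hat V_{\mathrm{fix}}}
\newcommand{\Ve}{\hat V_{\mathrm{est}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{On the limits of the first-stage variance correction when historical data are small: a sharp dimension threshold in two-sample two-stage estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In two-sample two-stage methods such as prognostic covariate adjustment (PROCOVA), $p$ parameters are estimated from $\tilde n$ historical observations and plugged into the analysis of $n$ trial observations.
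Seya and Taguri (2026) justified adding a first-stage term to the variance estimator when $n/\tilde n$ has a finite limit.
For linear PROCOVA, they suggested it as a conservative option when the historical sample is small.
We determine how far the guarantee extends when $n$ and $\tilde n$ tend to infinity at unrelated rates.
We consider a fixed distribution, regular estimating functions, a target that is analytic in the first-stage parameter, and two-sided intervals with critical value at least $\sqrt3$, which includes 95\% and 99\% intervals.
The corrected interval has at least nominal limiting coverage in every such problem if and only if $p\le2$.
More generally, multiplying the first-stage term by $\lambda$ gives this guarantee if and only if $\lambda\ge\max\{1,(p+2)/4\}$.
Both statements also hold with an effective dimension in place of $p$.
The lower bound is realized by a nonzero treatment coefficient in a correctly specified probit PROCOVA with prognostic Gaussian covariates.
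In that model, the corrected interval is valid at all rates with up to three covariates, can undercover with four, and has worst-case limiting coverage tending to zero as covariates are added.
\end{abstract}

\section{Introduction}
Prognostic covariate adjustment (PROCOVA; \citealp{schuler}) fits an outcome model to historical controls and uses its predictions as a covariate in a randomized controlled trial (RCT).
It is an example of two-stage estimation with an independent sample at each stage.
The usual way to account for the first stage is to add a delta-method term to the second-stage variance estimator \citep{murphy,newey}.

Recently, \citet{seya} compared the estimator $\Vf$, which omits this term, with the estimator $\Ve$, which includes it.
Their general theory assumes that the ratio $n/\tilde n$ of the trial and historical sample sizes has a finite limit $\kappa$.
Then $\Ve$ is consistent, and so is $\Vf$ for any target whose gradient in the first-stage parameter vanishes.
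The gradient does vanish for the average treatment effect (ATE) in linear PROCOVA.
Because $\Ve\succeq\Vf$, they advise analysts who have few historical subjects and want conservative inference to use $\Ve$.

A comparatively small historical sample corresponds to $\kappa=\infty$, which the general theory excludes.
This does no harm for the ATE in linear PROCOVA, where the target does not depend on the first stage at all.
When only the gradient vanishes, however, a quadratic error appears once $n$ is of order $\tilde n^2$.
This is the familiar fourth-root rate condition \citep{chernozhukov}.
The added term in $\Ve$ becomes non-negligible at the same order, since it uses the gradient at the estimated parameter.
The question is whether it is large enough to preserve coverage.

The closest earlier results concern one-sample Wald tests at a point where the gradient vanishes \citep{glonek,dufour,drton}.
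For one restriction on $p$ parameters, the limit of the squared statistic is stochastically bounded by $\chi^2_p/4$, and this bound is attained.
The usual test is therefore conservative for $p\le7$ at the 5\% level and for $p\le16$ at the 1\% level \citep[Section 3.3]{drton}.
In our setting, these results describe the extreme in which the sampling error of the trial is negligible.
\citet{chen} and \citet{bei} study other procedures at or near a vanishing gradient.
A recent preprint \citep{accounting} shows that a sum of two conditional variances, one for each sample, is conservative in expectation for the variance of a two-stage estimator.
Coverage also depends on bias, which drives our lower bound.
To our knowledge, sharp coverage results are not available when the trial error and the higher-order first-stage error are of comparable size.

We answer the question under the smoothness conditions of Appendix \ref{app:conditions}, for a fixed distribution and two-sided intervals with critical value $z\ge\sqrt3$.
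The smallest multiplier of the first-stage term that preserves coverage in every problem with $p$ first-stage parameters, at all relative rates of $n$ and $\tilde n$, is
\[
\max\{1,(p+2)/4\}
\]
(see Theorems \ref{thm:upper}--\ref{thm:lower} and Corollary \ref{cor:sharp}).
Thus the threshold for $\Ve$ is two parameters, and it does not grow with the confidence level as the one-sample threshold does.
The main technical step is a Gaussian tail inequality (Lemma \ref{lem:main}).
Its limit as the dimension grows is the two-point inequality of \citet{bobkov}.

Section \ref{sec:setting} sets up the problem.
Section \ref{sec:coverage} gives the coverage guarantee and the matching lower bound.
Section \ref{sec:procova} applies them to linear and probit PROCOVA, and Section \ref{sec:conclusion} discusses practical implications and limitations.
All proofs are in the Appendix.

\section{Two-sample two-stage estimation at arbitrary rates}
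\label{sec:setting}
Section \ref{subsec:intervals} recalls the estimators, mostly in the notation of \citet{seya}.
Section \ref{subsec:order} defines the two features of a problem that govern coverage.

\subsection{Estimators and confidence intervals}
\label{subsec:intervals}
Historical data $\tilde{\mathcal D}$ of size $\tilde n$ yield an estimator $\hat\theta$ of $\theta^*\in\mathbb R^p$ and an estimator $\hat V_\theta$ of its asymptotic variance $V_\theta$.
The trial data $O_1,\dots,O_n$ are independent copies of $O$ and are independent of $\tilde{\mathcal D}$.
Put $\Psi_n(\beta,\theta)=n^{-1}\sum_i\psi(O_i;\beta,\theta)$.
The two-stage estimator $\hat\beta$ solves $\Psi_n(\beta,\hat\theta)=0$.
Let $\beta^*(\theta)$ solve $\E[\psi(O;\beta,\theta)]=0$ and write $\beta^*=\beta^*(\theta^*)$.
The target is $e^\top\beta^*$ for a fixed vector $e$.

Let $Q_0$, $Q_1$ and $\Omega$ be the means of $\partial\psi/\partial\beta^\top$, $\partial\psi/\partial\theta^\top$ and $\psi\psi^\top$ at $(\beta^*,\theta^*)$.
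Let $\hat Q_0$, $\hat Q_1$ and $\hat\Omega$ be the corresponding sample means at $(\hat\beta,\hat\theta)$.
The two variance estimators are
\[
\Vf=\hat Q_0^{-1}\hat\Omega\hat Q_0^{-\top},\qquad
\Ve=\Vf+\frac{n}{\tilde n}\hat Q_0^{-1}\hat Q_1\hat V_\theta\hat Q_1^\top\hat Q_0^{-\top}.
\]
They are the cases $\lambda=0$ and $\lambda=1$ of
\[
\hat V_\lambda=\Vf+\lambda(\Ve-\Vf),\qquad\lambda\ge0.
\]
Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$.
For a critical value $z>0$, let $\alpha=2\bar\Phi(z)$.
The interval $e^\top\hat\beta\pm z(e^\top\hat V_\lambda e/n)^{1/2}$ misses the target when $|T_\lambda|>z$, where
\[
T_\lambda=\frac{\sqrt n\,e^\top(\hat\beta-\beta^*)}{(e^\top\hat V_\lambda e)^{1/2}}=\frac{T_0}{\sqrt{1+\lambda\hat u}},
\qquad
\hat u=\frac{e^\top\Ve e}{e^\top\Vf e}-1 .
\]

A \emph{problem} is a fixed choice of the two distributions, the first-stage procedure, $\psi$ and $e$ that satisfies conditions (C1)--(C4) in Appendix \ref{app:conditions}.
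We call $\hat V_\lambda$ \emph{valid at all rates} in a problem if
\[
\limsup\Prob[|T_\lambda|>z]\le\alpha
\]
along every sequence of sample sizes with $n\to\infty$ and $\tilde n\to\infty$.

\subsection{Order and effective dimension}
\label{subsec:order}
Let $g(\theta)=e^\top\beta^*(\theta)$ and $\sigma^2=e^\top Q_0^{-1}\Omega Q_0^{-\top}e$.
The \emph{order} $k\ge1$ of the problem is the order of the first nonvanishing derivative of $g$ at $\theta^*$.
For finite $k$, there is a nonzero homogeneous polynomial $f$ of degree $k$ such that
\begin{equation}
\label{eq:f}
\{g(\theta^*+V_\theta^{1/2}x)-g(\theta^*)\}/\sigma=f(x)+o(\|x\|^k).
\end{equation}
The \emph{effective dimension} $d\le p$ is the least number of linear forms in $x$ through which $f$ can be expressed.
It equals one when $k=1$, and it is the rank of the Hessian of $g$ at $\theta^*$ when $k=2$.
If $g$ is constant near $\theta^*$, we set $k=\infty$, $f=0$ and $d=0$.
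The zero-gradient condition of \citet{seya} is $k\ge2$.

We call a problem \emph{spherical} if, after a rotation, $f(x)=\gamma(x_1^2+\dots+x_d^2)$ for some $\gamma\ne0$ and $d\ge1$.

\section{Asymptotic coverage}
\label{sec:coverage}
Section \ref{subsec:limit} derives the limit of $T_\lambda$ without restricting $n/\tilde n$.
Section \ref{subsec:upper} gives a sufficient multiplier, and Section \ref{subsec:lower} shows that it cannot be reduced.

\subsection{Limit distribution}
\label{subsec:limit}
Let $Z_0\sim N(0,1)$ and $Z\sim N(0,I_p)$ be independent.
The following expansion uses standard arguments, which are given in Appendix \ref{app:limit}.

\begin{theorem}
\label{thm:limit}
Assume (C1)--(C4) and let $n,\tilde n\to\infty$.
Put $c_n=(n/\tilde n^k)^{1/2}$, with $c_n=0$ if $k=\infty$.
If $c_n\to c<\infty$, then $\hat u\xrightarrow{d}c^2\|\nabla f(Z)\|^2$ and
\begin{equation}
\label{eq:limit}
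T_\lambda\xrightarrow{d}\frac{Z_0+cf(Z)}{\sqrt{1+\lambda c^2\|\nabla f(Z)\|^2}} .
\end{equation}
If $c_n\to\infty$, then $|T_0|\xrightarrow{p}\infty$, and $T_\lambda\xrightarrow{d}f(Z)/\{\sqrt\lambda\,\|\nabla f(Z)\|\}$ for $\lambda>0$.
\end{theorem}

Since $\Prob[|Z_0+q|>z]>\alpha$ for $q\neq0$, the interval based on $\Vf$ has nominal limiting coverage exactly when $c_n\to0$.
For finite $k$, this means $n=o(\tilde n^k)$.
The case $c_n\to\infty$ gives the one-sample limit of \citet{dufour} and \citet{drton}.
The difficulty lies in $0<c<\infty$, where the numerator of \eqref{eq:limit} mixes two degrees and is dependent on the denominator.

\subsection{A multiplier that is valid at all rates}
\label{subsec:upper}
Define $\lambda_d=\max\{1,(d+2)/4\}$.
The next theorem is proved in Appendices \ref{app:prep} and \ref{app:upper}.

\begin{theorem}
\label{thm:upper}
Assume (C1)--(C4) and $z\ge\sqrt3$.
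If the effective dimension is at most $d$ and $\lambda\ge\lambda_d$, then $\hat V_\lambda$ is valid at all rates.
In particular, $\Ve$ is valid at all rates whenever the effective dimension is at most two.
\end{theorem}

The condition $z\ge\sqrt3$ covers every confidence level of at least 91.7\%.
One can always take $d=p$, so the interval can be computed without knowing $k$, $f$ or $c$ and without estimating higher derivatives.
Whenever $c_n\to0$, Theorem \ref{thm:limit} gives $\hat u\xrightarrow{p}0$.
The multiplier therefore has no first-order cost when the first stage is negligible.

\subsection{Lower bounds}
\label{subsec:lower}
Let $R^2\sim\chi^2_d$ be independent of $Z_0$, and define
\[
F_{d,\lambda}(a)=\Prob\Bigl[|Z_0+aR^2|>z\sqrt{1+4\lambda a^2R^2}\Bigr],\qquad a\ge0 .
\]
The results of this subsection are proved in Appendix \ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Let $z>0$, and consider a spherical problem of effective dimension $d$.
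\begin{enumerate}
\item[(i)] If $|\gamma|\sqrt n/\tilde n\to a<\infty$, then $\Prob[|T_\lambda|>z]\to F_{d,\lambda}(a)$. As $a\to0$,
\begin{equation}
\label{eq:second}
F_{d,\lambda}(a)=\alpha+z\varphi(z)\,d\,(d+2-4\lambda)\,a^2+O(a^4).
\end{equation}
Hence, for $\lambda<(d+2)/4$, the limiting coverage is below $1-\alpha$ for all small $a>0$.
\item[(ii)] Let $H\ge0$ be measurable, with $H(0)=0$ and $\limsup_{u\downarrow0}H(u)/u<(d+2)/4$.
Then the interval based on the variance estimator $\{1+H(\hat u)\}e^\top\Vf e$ also undercovers asymptotically for all small $a>0$.
\item[(iii)] For $\lambda>0$, the supremum of $\limsup\Prob[|T_\lambda|>z]$ over all sequences $n,\tilde n\to\infty$ is $\sup_aF_{d,\lambda}(a)$.
No problem of order two and effective dimension at most $d$ has a larger supremum.
Moreover, $\sup_aF_{d,1}(a)\ge\Prob[\chi^2_d>4z^2]$, which tends to one as $d\to\infty$.
\end{enumerate}
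\end{theorem}

The constant has a simple explanation.
The first-stage error $aR^2$ has variance $2da^2$ and squared mean $d^2a^2$, while the added term has mean $4da^2$.
The added term always covers the variance, but it covers the mean squared error only if $d\le2$.
Theorem \ref{thm:upper} shows that matching the mean squared error also controls the tail probability, for every $a$, and that no other order or shape of $f$ requires more.

\begin{corollary}
\label{cor:sharp}
Let $z\ge\sqrt3$ and $p\ge1$.
Then $\hat V_\lambda$ is valid at all rates in every problem with $p$ first-stage parameters if and only if $\lambda\ge\max\{1,(p+2)/4\}$.
In particular, $\Ve$ has this property if and only if $p\le2$.
The same holds if $g$ is required to be analytic, and if $p$ is read as a bound on the effective dimension.
\end{corollary}

Theorem \ref{thm:upper} needs both the restriction on $z$ and the restriction to two-sided intervals.

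\begin{proposition}
\label{prop:limits}
Consider spherical problems of effective dimension $d$.
\begin{enumerate}
\item[(i)] If $0<z<\sqrt3$, then $\hat V_{\lambda_d}$ is not valid at all rates once $d$ is large enough.
\item[(ii)] For every $z>0$, $d\ge1$ and $\lambda\ge0$, the limit of $\Prob[\operatorname{sign}(\gamma)T_\lambda>z]$ exceeds $\alpha/2$ when $|\gamma|\sqrt n/\tilde n\to a$ and $a>0$ is small.
\end{enumerate}
\end{proposition}

\section{Coverage in PROCOVA}
\label{sec:procova}
Section \ref{subsec:linear} places linear PROCOVA in this classification.
Section \ref{subsec:probit} shows that its probit analogue is a spherical problem.

\subsection{Linear PROCOVA}
\label{subsec:linear}
For the ATE in linear PROCOVA, \citet[Theorem 1]{seya} show that $g$ is constant, so $k=\infty$.
Under (C1)--(C3), every fixed $\lambda$ then gives nominal limiting coverage at all rates.
This agrees with their Theorem 3, which places no restriction on $n/\tilde n$.
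Our lower bounds do not contradict their advice for this estimand.
They show that the advice cannot be transferred to every estimand that satisfies the zero-gradient condition.

\subsection{Probit PROCOVA}
\label{subsec:probit}
For binary outcomes, the score is commonly entered into a nonlinear regression; see \citet{li} for the logistic version.
We use the probit link, for which the attenuation caused by omitted covariates \citep{gail} has a closed form.
Let $X\sim N(0,I_r)$ and $W=(1,X^\top)^\top$.
Let $A\in\{0,1\}$ be independent of $X$, with $0<\Prob[A=1]<1$, and suppose
\begin{equation}
\label{eq:probit}
\Prob[Y=1\mid A,X]=\Phi(\theta_0^*+\tau A+\theta_X^{*\top}X),\qquad\tau\ne0,\quad\theta_X^*\ne0 .
\end{equation}
The historical subjects are independent draws from the distribution of the control arm.
The first stage is the probit maximum likelihood fit of $Y$ on $W$, with its sandwich variance estimator.
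The second stage is the probit fit of $Y$ on $(1,A,\hat\theta^\top W)$, and the target is the treatment coefficient $\tau$.
The following theorem is proved in Appendix \ref{app:probit}.

\begin{theorem}
\label{thm:probit}
For $r\ge2$, probit PROCOVA under \eqref{eq:probit} is a spherical problem of effective dimension $r-1$.
Consequently, for $z\ge\sqrt3$:
\begin{enumerate}
\item[(i)] $\Vf$ gives nominal limiting coverage if and only if $n=o(\tilde n^2)$;
\item[(ii)] $\Ve$ is valid at all rates if and only if $r\le3$;
\item[(iii)] for $r\ge3$, $\hat V_\lambda$ is valid at all rates if and only if $\lambda\ge(r+1)/4$.
\end{enumerate}
\end{theorem}

Here treatment is randomized, both models are correct, there is no distribution shift, and the zero-gradient condition holds.
Nevertheless, by Theorem \ref{thm:lower}(iii), this example is least favorable among problems of order two with its effective dimension.
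For the 95\% interval based on $\Ve$, the same theorem shows that the worst-case limiting coverage is below $0.89$ with $r=11$ covariates and below $0.25$ with $r=21$.
For $4\le r\le8$, the limiting coverage is at least 95\% both when $n/\tilde n^2\to0$ and when $n/\tilde n^2\to\infty$.
The failure then occurs only between the two previously studied regimes.
If $\tau=0$, then $g$ is constant, so the test of no treatment effect is unaffected.

\section{Conclusion}
\label{sec:conclusion}
We determined when the restriction on $n/\tilde n$ can be removed from two-sample two-stage inference.
Under (C1)--(C4) and for two-sided intervals with $z\ge\sqrt3$, it can always be removed for $\Ve$ in effective dimension at most two, and it cannot in any higher dimension.
Multiplying the first-stage term by $(d+2)/4$ restores the guarantee in dimension $d\geq 3$, and no smaller multiplier does.

In practice, it matters why the first stage is believed to be negligible.
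If the target is the same for every first-stage fit, as for the ATE in linear PROCOVA, no correction is needed asymptotically.
If only the gradient vanishes and the historical sample is small, then $\hat V_{\lambda_d}$ is a conservative choice and $\Ve$ need not be.
If the gradient is known to be nonzero, then $d=1$ and $\Ve$ suffices.
Using $\lambda_p$ in that case lengthens the interval by a factor of at most $\sqrt{\lambda_p}$.

Like the theory of \citet{seya}, our results are limits for a fixed distribution and a fixed $p$.
We do not claim finite-sample coverage, or uniformity over distributions whose gradient is small but nonzero.
By Proposition \ref{prop:limits}(ii), one-sided inference requires a remedy other than a fixed multiplier.

\begin{thebibliography}{99}
\bibitem[Amos(1974)]{amos}
Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. \emph{Mathematics of Computation}, 28, 239--251.
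\bibitem[arXiv:2612.39181(2026)]{accounting}
arXiv:2612.39181 (2026). Accounting for nuisance parameter uncertainty in two-stage, doubly robust, and double machine learning estimation. Preprint.
\bibitem[Bei and Navjeevan(2026)]{bei}
Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.
\bibitem[Bobkov et~al.(2001)]{bobkov}
Bobkov, S. G., G\"otze, F. and Houdr\'e, C. (2001). On Gaussian and Bernoulli covariance representations. \emph{Bernoulli}, 7, 439--451.
\bibitem[Chen and Fang(2019)]{chen}
Chen, Q. and Fang, Z. (2019). Inference on functionals under first order degeneracy. arXiv:1901.04861.
\bibitem[Chernozhukov et~al.(2018)]{chernozhukov}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, C1--C68.
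\bibitem[Drton and Xiao(2016)]{drton}
Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. \emph{Bernoulli}, 22, 38--59.
\bibitem[Dufour et~al.(2013)]{dufour}
Dufour, J.-M., Renault, E. and Zinde-Walsh, V. (2013). Wald tests when restrictions are locally singular. arXiv:1312.0569.
\bibitem[Gail et~al.(1984)]{gail}
Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. \emph{Biometrika}, 71, 431--444.
\bibitem[Glonek(1993)]{glonek}
Glonek, G. F. V. (1993). On the behaviour of Wald statistics for the disjunction of two regular hypotheses. \emph{Journal of the Royal Statistical Society, Series B}, 55, 749--755.
\bibitem[Li et~al.(2024)]{li}
Li, Y., Sabbaghi, A., Walsh, J. R. and Fisher, C. K. (2024). Prognostic covariate adjustment for logistic regression in randomized controlled trials. arXiv:2402.18900.
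\bibitem[Murphy and Topel(1985)]{murphy}
Murphy, K. M. and Topel, R. H. (1985). Estimation and inference in two-step econometric models. \emph{Journal of Business and Economic Statistics}, 3, 370--379.
\bibitem[Newey and McFadden(1994)]{newey}
Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics}, 4, 2111--2245.
\bibitem[Schuler et~al.(2022)]{schuler}
Schuler, A., Walsh, D., Hall, D., Walsh, J. and Fisher, C. (2022). Increasing the efficiency of randomized trial estimates via linear adjustment for a prognostic score. \emph{International Journal of Biostatistics}, 18, 329--356.
\bibitem[Seya and Taguri(2026)]{seya}
Seya, N. and Taguri, M. (2026). On the uncertainty from the first-stage estimation of prognostic covariate adjustment in randomized controlled trials. arXiv:2604.01911.
\end{thebibliography}

\appendix
\section{Appendix: Proofs}

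\subsection{Regularity conditions}
\label{app:conditions}
The limits below are required along every sequence with $n,\tilde n\to\infty$.
\begin{enumerate}
\item[(C1)] $\hat\theta$ and $\hat V_\theta\succeq0$ depend only on $\tilde{\mathcal D}$.
We have $\sqrt{\tilde n}(\hat\theta-\theta^*)\xrightarrow{d}N(0,V_\theta)$ and $\hat V_\theta\xrightarrow{p}V_\theta$, where $V_\theta$ is positive definite.
\item[(C2)] On a neighborhood of $(\beta^*,\theta^*)$, $\psi$ is twice continuously differentiable in $(\beta,\theta)$.
On that neighborhood, $\psi$ and these derivatives are bounded in norm by a square-integrable function of $O$.
\item[(C3)] $\E[\psi(O;\beta^*,\theta^*)]=0$, $Q_0$ is nonsingular and $\sigma^2>0$.
Moreover, $\hat\beta\xrightarrow{p}\beta^*$, and $\Psi_n(\hat\beta,\hat\theta)=0$ with probability tending to one.
\item[(C4)] Either $g$ is constant near $\theta^*$, or it is $k$ times continuously differentiable near $\theta^*$ and its first nonvanishing derivative at $\theta^*$ has order $k<\infty$.
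\end{enumerate}
By (C2), (C3) and the implicit function theorem, the root $\beta^*(\theta)$ is locally unique and twice continuously differentiable.
This local root defines $g$.
Condition (C4) holds whenever $g$ is analytic near $\theta^*$.

\subsection{Proof of Theorem \ref{thm:limit}}
\label{app:limit}
\begin{proof}
Put $\bar\beta=\beta^*(\hat\theta)$, which is defined with probability tending to one and converges in probability to $\beta^*$.
Given $\tilde{\mathcal D}$, the differences $\psi(O_i;\bar\beta,\hat\theta)-\psi(O_i;\beta^*,\theta^*)$ are independent and have mean zero.
By (C2), their conditional second moment is $o_p(1)$.
Chebyshev's inequality gives
\[
\sqrt n\,\Psi_n(\bar\beta,\hat\theta)=\sqrt n\,\Psi_n(\beta^*,\theta^*)+o_p(1).
\]
Expanding $\Psi_n(\hat\beta,\hat\theta)=0$ around $\bar\beta$ and using the uniform law of large numbers, we obtain
\[
\sqrt n(\hat\beta-\bar\beta)=-Q_0^{-1}\sqrt n\,\Psi_n(\beta^*,\theta^*)+o_p(1).
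\]
The same law gives $\hat\sigma^2:=e^\top\Vf e\xrightarrow{p}\sigma^2$.
Define
\[
\xi_n=\sqrt n\,e^\top(\hat\beta-\bar\beta)/\hat\sigma,\qquad
\zeta_n=\sqrt{\tilde n}\,V_\theta^{-1/2}(\hat\theta-\theta^*).
\]
Since the samples are independent, $(\xi_n,\zeta_n)\xrightarrow{d}(Z_0,Z)$.

Replacing $\hat\beta$ by $\bar\beta$ changes $\hat Q_0$ and $\hat Q_1$ by $O_p(n^{-1/2})$, by (C2).
The resulting sample means are within $O_p(n^{-1/2})$ of their conditional expectations given $\tilde{\mathcal D}$.
Implicit differentiation at $\hat\theta$ therefore gives
\[
-e^\top\hat Q_0^{-1}\hat Q_1=\nabla g(\hat\theta)^\top+O_p(n^{-1/2}).
\]
After multiplication by $(n/\tilde n)^{1/2}$, the remainder is $O_p(\tilde n^{-1/2})$, whatever the ratio of the sample sizes.
Taylor's theorem for $g$ and $\nabla g$ now yields
\[
T_0=\xi_n+c_n\{f(\zeta_n)+o_p(1)\},\qquad
\hat u^{1/2}=c_n\{\|\nabla f(\zeta_n)\|+o_p(1)\}+o_p(1).
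\]
The claims follow from the continuous mapping theorem.
When $c_n\to\infty$, we first divide by $c_n$ and use that $f(Z)$ and $\nabla f(Z)$ are almost surely nonzero.
\end{proof}

\subsection{Preparation for proof of Theorem \ref{thm:upper}}
\label{app:prep}
For $u,v\ge0$, write
\[
q=\sqrt{uv},\qquad x=z\sqrt{1+u},\qquad\eta=\frac{u}{1+u},
\]
and define
\[
G(v,u)=\Prob[|Z_0+q|>x]=\bar\Phi(x-q)+\bar\Phi(x+q),\qquad
h(v,u)=\frac{\varphi(x-q)-\varphi(x+q)}{2q(1+u)} .
\]
Also let $\ell(y)=y\coth y-1\in[0,y]$ and $J=\ell(xq)-q^2$.
The functions $h$ and $\ell$ are extended to $q=0$ and $y=0$ by continuity.
We have
\[
h=\frac{x\varphi(x)}{1+u}\,e^{-q^2/2}\,\frac{\sinh(xq)}{xq},\qquad
\partial_uG=\varphi(x)e^{-q^2/2}\Bigl\{\frac qu\sinh(xq)-\frac{x}{1+u}\cosh(xq)\Bigr\}.
\]
Since $y\,\frac{d}{dy}\log\{(\sinh y)/y\}=\ell(y)$, these formulas give
\begin{align}
\partial_uG&=h\,(v-1-J),\label{eq:dG}\\
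v\,\partial_v\log h&=\frac J2,\qquad
u\,\partial_u\log h=\frac J2-\frac\eta2\{1+x^2-\ell(xq)\}.\label{eq:dh}
\end{align}

\begin{lemma}
\label{lem:bounds}
Let $z\ge\sqrt3$. Then the following hold.
\begin{enumerate}
\item[(i)] $J\ge-u(v-z^2)_+$.
\item[(ii)] $0<h\le\varphi(1)$.
\item[(iii)] If $v\le z^2$, then $\eta h\ge z\varphi(z)\,ue^{-z^2u}$.
\item[(iv)] If $v>z^2$, then $(v-z^2)\int_0^\infty uh(v,u)\,du\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (i)]
We use $y^2\le\ell(y)\{\ell(y)+3\}$, a special case of a bound of \citet{amos}.
To verify it, note that $\ell(y)/y^2=\sum_{j\ge1}2/(y^2+\pi^2j^2)$ is decreasing, so $y\ell'\le2\ell$, while $y\ell'=y^2-\ell-\ell^2$.
Now put $t=u\min(v,z^2)$.
Then $q^2\ge t$ and $x^2\ge3+t$, so $(xq)^2\ge t(t+3)$.
Hence $\ell(xq)\ge t$, which is the claim.
\end{proof}

\begin{proof}[Proof of (ii)]
Positivity is clear.
The quantity $(1+u)h$ is the average of $t\varphi(t)$ over $[x-q,x+q]$, and $t\varphi(t)\le\varphi(1)$.
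\end{proof}

\begin{proof}[Proof of (iii)]
By (i) and \eqref{eq:dh}, $h$ is nondecreasing in $v$ on $[0,z^2]$. Thus
\[
\eta h(v,u)\ge\eta h(0,u)=z\varphi(z)\,ue^{-z^2u/2}(1+u)^{-3/2}.
\]
Finally, $(1+u)^{-3/2}\ge e^{-3u/2}\ge e^{-z^2u/2}$.
\end{proof}

\begin{proof}[Proof of (iv)]
We have $uh\le\varphi(q-x)/(2\sqrt{uv})$ and $\partial_u(q-x)\ge(\sqrt v-z)/(2\sqrt u)>0$.
Changing variables to $q-x$ bounds the integral by $1/\{\sqrt v(\sqrt v-z)\}$.
Its product with $v-z^2$ is $1+z/\sqrt v\le2$.
\end{proof}

\begin{lemma}
\label{lem:main}
Let $d\ge2$ and $k\ge2$ be integers, $L=k^2(d+2)/4$ and $z\ge\sqrt3$.
Let $R\geq 0$ be independent of $Z_0$, with $R^2\sim\chi^2_d$.
Then, for every real $a$,
\[
\Prob\Bigl[|Z_0+aR^k|>z\sqrt{1+La^2R^{2k-2}}\Bigr]\le2\bar\Phi(z).
\]
\end{lemma}

\begin{proof}
Put $m=k-1$, $\nu=d/2\geq 1$ and $v=R^2/L$.
The density of $v$ is proportional to $v^{\nu-1}e^{-Lv/2}$.
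By symmetry of $Z_0$, the probability equals
\[
F(b)=\E[G(v,bv^m)],\qquad b=a^2L^k,
\]
and $F(0)=\alpha$.
We must show that $F(b)\le F(0)$ for all $b>0$.

\medskip\noindent
\emph{Step 1: integration by parts.}
Evaluate all functions at $u=bv^m$.
Since $h$ is bounded and $J$ has polynomial growth, we may differentiate under the expectation and use Fubini's theorem below.
By \eqref{eq:dG},
\[
bF'(b)=\E[uh\,(v-1-J)].
\]
The function $v^{\nu+m}e^{-Lv/2}h(v,bv^m)$ vanishes at $0$ and at infinity.
Integrating its derivative and using \eqref{eq:dh}, we obtain
\[
L\,\E[uhv]=\E\bigl[uh\bigl(d+2m+kJ-m\eta\{1+x^2-\ell(xq)\}\bigr)\bigr].
\]
Now $1+x^2-\ell(xq)=1+z^2-u(v-z^2)-J$.
Therefore $LbF'(b)=-\E[uhB]$, where
\[
B=(L-d-2m)+(L-k-m\eta)J+m\eta\{1+z^2-u(v-z^2)\}.
\]
We have $L-d-2m=(k^2/4-1)d+(k-2)^2/2\ge0$.
Also $L-k-m\eta\ge0$, because $L\ge k^2$ and $\eta\le1$.
Lemma \ref{lem:bounds}(i) then gives
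\begin{equation}
\label{eq:B}
B\ge m(1+z^2)\eta-(L-k)\,u\,(v-z^2)_+ .
\end{equation}
Thus only the tail $v>z^2$ can increase the probability.

\medskip\noindent
\emph{Step 2: reduction to one value of $b$.}
Integrating over $b$ and changing variables to $u$ for each $v$ gives
\[
L\{F(b)-\alpha\}=-\E\Bigl[\int_0^{bv^m}hB\,du\Bigr].
\]
Let $K(t)=\int_0^tse^{-s}ds=1-(1+t)e^{-t}$.
By \eqref{eq:B} and Lemma \ref{lem:bounds}(ii)--(iv),
\begin{equation}
\label{eq:balance}
L\{F(b)-\alpha\}\le(L-k)\min\{M_1b^2,M_2\}-mS(b),
\end{equation}
where
\begin{gather*}
M_1=\frac{\varphi(1)}2\,\E[v^{2m}(v-z^2)_+],\qquad M_2=2\,\Prob[v>z^2],\\
S(b)=\frac{(1+z^2)\varphi(z)}{z^3}\,\E[K(z^2bv^m)\,\mathbb I(v\le3)].
\end{gather*}
The function $S$ is increasing.
The function $S(b)/b^2$ is decreasing, because $K(t)/t^2=\int_0^1se^{-ts}ds$.
Hence the right-hand side of \eqref{eq:balance} is nonpositive for all $b$ if, for a single $b_0>0$,
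\[
mS(b_0)\ge(L-k)\max\{M_1b_0^2,M_2\}.
\]
Since $\nu km-(L-k)=(\nu-1)k(k-2)/2\ge0$, it suffices to prove
\begin{equation}
\label{eq:goal}
S(b_0)\ge\nu k\max\{M_1b_0^2,M_2\}.
\end{equation}
Put $w=k^2v/4=R^2/(d+2)$ and $w_0=k^2z^2/4\ge3$.
We choose $b_0=4(k^2/4)^m/z^2$, so that $z^2b_0v^m=4w^m$.

\medskip\noindent
\emph{Step 3: the right-hand side of \eqref{eq:goal}.}
The density of $w$ is
\[
\mu(w)=\frac{(\nu+1)^\nu}{\Gamma(\nu)}(we^{-w})^{\nu-1}e^{-2w}.
\]
Use $\Gamma(\nu)\ge\sqrt{2\pi}\,\nu^{\nu-1/2}e^{-\nu}$ and $(\nu+1)^\nu\le e\nu^\nu$.
For $w\ge3$, they give
\begin{equation}
\label{eq:density}
\nu\mu(w)\le\frac{e^2}{\sqrt{2\pi}}\,\nu^{3/2}(3e^{-2})^{\nu-1}e^{-2w}\le4e^{-2w}.
\end{equation}
For the last inequality, $e^2/\sqrt{2\pi}<3$ and $3e^{-2}<e^{-0.9}$, while $\nu^{3/2}e^{-0.9(\nu-1)}$ is maximal at $\nu=5/3$, where it is below $1.2$.

For $w\ge3k^2/4$,
\begin{equation}
\label{eq:slope}
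\frac{d}{dw}\log(w^{2m}e^{-2w})\le\frac{8(k-1)}{3k^2}-2\le-\frac43 .
\end{equation}
By \eqref{eq:density}, \eqref{eq:slope}, $z^4\ge9$ and $\varphi(1)<1/4$,
\[
M_1b_0^2=\frac{32\varphi(1)}{z^4k^2}\,\E[w^{2m}(w-w_0)_+]
\le\frac{8}{9k^2}\cdot\frac4\nu\cdot\frac9{16}\,w_0^{2m}e^{-2w_0}
=\frac{2}{\nu k^2}\,w_0^{2m}e^{-2w_0}.
\]
The quantity $M_2\le4e^{-2w_0}/\nu$ obeys the same bound, because $2w_0^{2m}/k^2\ge9k^2/8>4$.
Thus \eqref{eq:goal} follows from
\begin{equation}
\label{eq:final}
\frac{(1+z^2)\varphi(z)}{z^3}\,C\ge\frac2k\,w_0^{2m}e^{-2w_0},
\qquad C=\E[K(4w^m)\,\mathbb I(v\le3)].
\end{equation}

\medskip\noindent
\emph{Step 4: verification of \eqref{eq:final}.}
The constant $C$ does not depend on $z$.
With respect to $z^2$, the left-hand side has logarithmic derivative
\[
\frac1{1+z^2}-\frac12-\frac3{2z^2}\ge-1 .
\]
By \eqref{eq:slope}, that of the right-hand side is at most $-4/3$.
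We may therefore take $z^2=3$, where $(1+z^2)\varphi(z)/z^3>0.068$.
By \eqref{eq:density}, $\Prob[v>3]\le\Prob[w>3]\le2e^{-6}<0.005$.
Since $K\le1$, it follows that $C\ge\E[K(4w^m)]-0.005$.

First let $k=2$.
We have $(1+t)e^{-t}\le2e^{-1/2}e^{-t/2}$, and Bernoulli's inequality gives $\E[e^{-2w}]=\{1+2/(\nu+1)\}^{-\nu}\le1/2$.
Hence $C\ge1-e^{-1/2}-0.005>0.38$.
The left-hand side of \eqref{eq:final} exceeds $0.025$, and the right-hand side is $9e^{-6}<0.023$.

Next let $k\ge3$.
The variable $U=(\nu+1)w$ is gamma distributed with shape $\nu\ge1$ and unit scale.
Its survival function $\bar F_U$ is log-concave, so Jensen's inequality gives $\log\bar F_U(\nu)\ge\E[\log\bar F_U(U)]=-1$.
Its density at $t+1$ is at least $e^{-1}$ times its density at $t$.
Hence $\Prob[w\ge1]=\bar F_U(\nu+1)\ge e^{-2}$, and
\[
C\ge K(4)e^{-2}-0.005>0.11 .
\]
The left-hand side of \eqref{eq:final} exceeds $0.007$.
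The right-hand side is $(2/k)(3k^2/4)^{2k-2}e^{-3k^2/2}$, which is below $0.002$ at $k=3$.
It decreases for $k\ge3$, because its logarithmic derivative is at most $2\log(3k^2/4)+4-3k<0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\label{app:upper}
\begin{proof}
Since $\lambda_0=\lambda_1=\lambda_2$, we may assume $d\ge2$.
Passing to subsequences, we may also assume $c_n\to c\in[0,\infty]$.

The limits in Theorem \ref{thm:limit} have no atom at $\pm z$.
For $c<\infty$, this follows by conditioning on $Z$.
For $c=\infty$, the limit is $\|Z\|$ times a function of the independent direction $Z/\|Z\|$.
The latter limit is also the almost sure limit of the right-hand side of \eqref{eq:limit} as $c\to\infty$.
It therefore suffices to bound the two-sided tail of \eqref{eq:limit} for finite $c$.

If $k=\infty$, the limit is $Z_0$.
If $k=1$, it is a centered normal variable with variance at most one, because $\lambda\ge1$.

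Let $2\le k<\infty$.
After a rotation, and after adding or removing coordinates on which $f$ does not depend, we may take $Z\sim N(0,I_d)$.
Write $Z=R\omega$, where $R^2\sim\chi^2_d$ is independent of the unit vector $\omega$.
As in \citet{dufour}, we use Euler's identity, which gives
\begin{equation}
\label{eq:euler}
f(Z)=f(\omega)R^k,\qquad
\|\nabla f(Z)\|\ge|\omega^\top\nabla f(Z)|=k|f(\omega)|R^{k-1}.
\end{equation}
Given $\omega$, the two-sided tail probability is at most
\[
\Prob\Bigl[|Z_0+aR^k|>z\sqrt{1+\lambda k^2a^2R^{2k-2}}\Bigr],\qquad a=cf(\omega).
\]
Since $\lambda k^2\ge k^2(d+2)/4$, Lemma \ref{lem:main} bounds this by $\alpha$.
\end{proof}

\subsection{Proofs of the lower bounds}
\label{app:lower}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
In a spherical problem, $f(Z)=\gamma R^2$ and $\|\nabla f(Z)\|^2=4\gamma^2R^2$.
Theorem \ref{thm:limit} and the symmetry of $Z_0$ give the limit in (i).
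The function $(q,u)\mapsto\Prob[|Z_0+q|>z\sqrt{1+u}]$ is even in $q$ and has bounded derivatives of each order on $\mathbb R\times[0,\infty)$.
It therefore equals
\[
\alpha+z\varphi(z)(q^2-u)+O(q^4+u^2),
\]
uniformly in $(q,u)$.
Substitute $q=aR^2$ and $u=4\lambda a^2R^2$.
Since $\E[R^2]=d$ and $\E[R^4]=d(d+2)$, we obtain \eqref{eq:second}.

For (ii), choose $\lambda<(d+2)/4$ and $u_0>0$ such that $H(u)\le\lambda u$ on $[0,u_0]$.
The noncoverage probability is at least $\Prob[|T_\lambda|>z]-\Prob[\hat u>u_0]$.
By Theorem \ref{thm:limit}, this converges to
\[
F_{d,\lambda}(a)-\Prob[4a^2R^2>u_0].
\]
The last probability is $O(a^4)$, so \eqref{eq:second} proves the claim.

For (iii), consider any problem of order two and effective dimension at most $d$.
By \eqref{eq:euler}, the two-sided tail of \eqref{eq:limit} is at most
\[
\E[F_{d,\lambda}(c|f(\omega)|)]\le\sup_aF_{d,\lambda}(a).
\]
The case $c=\infty$ follows by taking limits as in Appendix \ref{app:upper}.
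By (i), the given spherical problem attains every value $F_{d,\lambda}(a)$ along some sequence.
Finally, $F_{d,1}(a)\to\Prob[R>2z]$ as $a\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Sufficiency is Theorem \ref{thm:upper}.
For necessity, let $O\sim N(0,1)$, and let $\hat\theta$ and $\hat V_\theta$ be the sample mean and covariance of $\tilde n$ independent $N(0,I_p)$ vectors.
The choice $\psi=O+\|\theta\|^2-\beta$ gives a spherical problem with $d=p$.
By Theorem \ref{thm:lower}(i), validity requires $\lambda\ge(p+2)/4$.
The choice $\psi=O+\theta_1-\beta$ with $n=\tilde n$ gives $T_\lambda\xrightarrow{d}N(0,2/(1+\lambda))$, so validity requires $\lambda\ge1$.
In both problems $g$ is a polynomial.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
For (i), \eqref{eq:dG} gives $\partial_uG(1,u)=-hJ$, and $J=(z^2/3-1)u+O(u^2)$ at $v=1$.
If $z<\sqrt3$, we can therefore fix $u>0$ with $G(1,u)>\alpha$.
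Take $a=\sqrt u/d$.
As $d\to\infty$, $aR^2\xrightarrow{p}\sqrt u$ and $(d+2)a^2R^2\xrightarrow{p}u$.
Hence $F_{d,\lambda_d}(a)\to G(1,u)>\alpha$.

For (ii), Theorem \ref{thm:limit} shows that the limit is
\[
\E\bigl[\bar\Phi\bigl(z\sqrt{1+4\lambda a^2R^2}-aR^2\bigr)\bigr]=\alpha/2+d\,\varphi(z)\,a+O(a^2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:probit}}
\label{app:probit}
\begin{proof}
Let $\theta=(\theta_0,\theta_X)$ with $\theta_X\ne0$, and write $\theta_X^*=b\theta_X+\delta$ with $\delta\perp\theta_X$.
Then $\delta^\top X\sim N(0,\|\delta\|^2)$ is independent of $(A,\theta^\top W)$.
Averaging \eqref{eq:probit} over it gives
\[
\Prob[Y=1\mid A,\theta^\top W]
=\Phi\left(\frac{\theta_0^*+\tau A+b(\theta^\top W-\theta_0)}{\sqrt{1+\|\delta\|^2}}\right).
\]
The second-stage model is thus correctly specified for every such $\theta$.
In particular, $\beta^*=(0,\tau,1)^\top$ and $g(\theta)=\tau(1+\|\delta\|^2)^{-1/2}$.

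Rotate the covariates so that $\theta_X^*=(s,0,\dots,0)^\top$ with $s>0$.
Write $\theta_X=(\theta_1,\theta_\perp)$, where $\theta_\perp\in\mathbb R^{r-1}$.
Then
\[
\|\delta\|^2=\frac{s^2\|\theta_\perp\|^2}{\theta_1^2+\|\theta_\perp\|^2},\qquad
g(\theta)=\tau-\frac\tau2\|\theta_\perp\|^2+O(\|\theta-\theta^*\|^3).
\]
Hence $g$ is analytic near $\theta^*$, and (C4) holds with $k=2$.

The derivatives of $\log\Phi$ have polynomial growth and $X$ is Gaussian, so (C2) holds.
Both log-likelihoods are concave in their regression coefficients.
Both information matrices are positive definite; for the second stage, this uses $\theta_X^*\ne0$ and $0<\Prob[A=1]<1$.
Standard likelihood theory gives (C1).
The second-stage average log-likelihood at $\hat\theta$ converges locally uniformly in probability to a function that is uniquely maximized at $\beta^*$.
Concavity then gives (C3).

Finally,
\[
V_\theta^{-1}=\E[j(\theta_0^*+sX_1)WW^\top],\qquad j=\varphi^2/(\Phi\bar\Phi).
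\]
The coordinates $X_2,\dots,X_r$ are standard normal and independent of $X_1$.
This matrix is therefore block diagonal, and its block for $\theta_\perp$ is $\iota I_{r-1}$ with $\iota=\E[j(\theta_0^*+sX_1)]>0$.
By \eqref{eq:f},
\[
f(x)=-\frac{\tau}{2\sigma\iota}\|x_\perp\|^2,
\]
so the problem is spherical with $d=r-1$.
Statement (i) follows from Theorem \ref{thm:limit}.
Statements (ii) and (iii) follow from Theorems \ref{thm:upper} and \ref{thm:lower}(i).
\end{proof}

\end{document}
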